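\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\title{The optimal finite-block gain of injective source codes:\\
generic Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An injective source code assigns distinct binary words to the admissible strings of all lengths. For the dyadic Markov source of Dalai and Leonardi, Della Fiore showed that the shortlex code improves on a linear benchmark by a term of order $n^{-1/2}$. We determine the largest possible improvement for generic sources. Consider the stationary Markov sources on a given strongly connected aperiodic graph, or the memoryless sources on a given finite alphabet, and suppose that the family has at least two free parameters. With $H$ the entropy rate and $V$ the varentropy rate, put
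\[
B_n:=H(X_1^n)-\log_2(H\ln2)-\tfrac12,\qquad \kappa:=\frac{V}{2H^2\ln 2}.
\]
For almost every source in the family, an injective code with
\[
\EE[|C(X_1^n)|]\le B_n-\frac{c}{n\ln^2n}\qquad\text{for all large }n
\]
exists if and only if $c\le\kappa$. More generally, if $q$ is $C^1$, has bounded derivative and tends to zero, then the gain $4\kappa q(\ln n)/n$ is achievable for all large $n$ exactly when $Y''+qY=0$ is nonoscillatory. With at least three parameters, as on the Dalai--Leonardi graph, $\kappa/(n\ln^2n)$ is also the asymptotically exact margin by which the shortlex code can be improved at all large blocklengths. One parameter is not enough: for almost every binary memoryless source, every injective code exceeds $B_n$ infinitely often.
\end{abstract}

\section{Introduction}
Entropy is a lower bound on the expected length of every code that satisfies Kraft's inequality, but not of every injective code. When the decoder knows the blocklength, the difference is well understood \cite{AO,SV,KV}: for a nonuniform memoryless source it is $\frac12\log_2n+O(1)$ bits. Dalai and Leonardi \cite{DL} showed that the bound can also fail when one code serves all blocklengths. Their four-symbol Markov source has a reversible code of expected length $3n/2=H(X_1^n)-\frac12$.

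Della Fiore \cite{DF} proposed to compare such codes through the whole sequence $(\EE[|C(X_1^n)|])_{n\ge1}$. He introduced the \emph{shortlex code}, which lists the admissible strings of all lengths by decreasing probability and gives each the first unused binary word. For the Dalai--Leonardi source he proved that its expected length is at most $3n/2-c/\sqrt n$ for large $n$. That proof depends on the dyadic transition probabilities and comes with no lower bound. This raises two questions. Does a gain of order $n^{-1/2}$ survive when the probabilities are changed? By how much can the shortlex code be improved in turn?

Several earlier results bear on these questions. For a nonlattice source, about $2^\tau/(H\ln2)$ strings have probability at least $2^{-\tau}$; this renewal estimate is familiar from Tunstall coding \cite{SG,Janson}. Flajolet, Roux and Vall\'ee \cite{FRV} obtained error terms in problems of this kind from Diophantine conditions and pole-free regions, and we use their method. Rounding the information of a block up to an integer typically costs half a bit, as in the analysis of the Shannon code by Merhav and Szpankowski \cite{MS}. Together these facts suggest the benchmark and the \emph{gain}
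\[
B_n:=H(X_1^n)-\log_2(H\ln2)-\tfrac12,\qquad g_n(C):=B_n-\EE[|C(X_1^n)|].
\]
They do not say how much can be gained by moving short codewords from one blocklength to another.

In this paper we answer both questions for almost every source in any Markov or memoryless family with enough free parameters. Let $d$ be the number of parameters; the Dalai--Leonardi graph has $d=8$. For $d\ge2$ we construct a code with
\[
g_n(C)\ge\frac{\kappa}{n\ln^2n}\quad\text{for all large }n,\qquad \kappa:=\frac{V}{2H^2\ln2},
\]
and we prove that no code achieves a larger constant (Corollary~\ref{cor:sharp}). Thus $B_n$ is the best linear benchmark, and no term of order $n^{-1/2}$ can be subtracted from it. For $d\ge3$ the shortlex code has gain $o(1/(n\ln^2n))$, so the same constant measures how far it can be improved.

These bounds are cases of an exact criterion (Theorem~\ref{thm:main}). For a $C^1$ function $q\to0$ with bounded derivative, the gain $4\kappa q(\ln n)/n$ is achievable for all large $n$ if and only if $Y''+qY=0$ has an eventually positive solution. Irregular gains are also limited. If $g_n(C)\ge0$ for all large $n$, then $\sum_ng_n(C)$ converges (Corollary~\ref{cor:total}), whereas the gains in \cite{DF} have infinite sum. The assumption $d\ge2$ cannot be dropped: for almost every binary memoryless source, every code has $g_n(C)\le-c\,(\ln n)/n$ infinitely often (Theorem~\ref{thm:binary}).

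All our comparisons are for large $n$; we do not claim domination at every blocklength. Our hypotheses also exclude the dyadic source of \cite{DL,DF} itself. For generic sources close to it, $B_n\approx H(X_1^n)-0.556$ and $\kappa\approx1/(18\ln2)$.

We first describe the sources and prove two smoothed estimates on information cost. We then construct the code, which for the gain $\kappa/(n\ln^2n)$ ranks a string $u$ roughly by $\PP(u)\ln|u|$ instead of $\PP(u)$. The core of the lower bound is an inequality that bounds a weighted sum of gains by a Dirichlet integral. The binary source is treated last.

\section{The Markov sources}
Let $(X_i)_{i\ge1}$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with irreducible aperiodic transition matrix $P$, stationary law $\pi$ and entropy rate $H>0$. Let $\mathcal A$ be the set of nonempty strings of positive probability. A \emph{code} is an injective map $C:\mathcal A\to\{0,1\}^+$.

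The cost of an allowed transition is $a_{xy}:=-\log_2P_{xy}$, and the cost of a walk is the sum over its transitions. Write $H_n:=H(X_1^n)=nH+b$ and, for $u\in\mathcal A$,
\[
K(u):=-\log_2\PP(u),\qquad Z(u):=K(u)-H_{|u|}.
\]
Put $K_n:=K(X_1^n)$ and $Z_n:=Z(X_1^n)$. Every cycle has positive cost, so $K(u)\asymp|u|$. We also set
\[
\theta:=\log_2(2H\ln2),\qquad\text{so that}\qquad B_n=H_n-\theta+\tfrac12 .
\]
Throughout, $\ee(x):=e^{2\pi ix}$, $\|x\|$ is the distance from $x$ to $\mathbb Z$, and $c$ denotes positive constants that may depend on the source. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$.

Analytic perturbation of the simple eigenvalue $1$ of $P$ gives analytic functions $G,\Lambda$ such that, uniformly for complex $z$ near $0$,
\begin{equation}\label{eq:mgf}
\EE[2^{zZ_n}]=G(z)2^{n\Lambda(z)}+O(2^{-cn}).
\end{equation}
Differentiating at $0$ and using $\EE[Z_n]=0$, we get
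\[
G(z)=1+O(z^2),\qquad \Lambda(z)=\tfrac{V\ln2}{2}z^2+O(z^3),\qquad \EE[Z_n^2]=nV+O(1),
\]
where $V$ is the varentropy rate. Taking $z=\pm n^{-1/2}$ gives $\EE[2^{|Z_n|/\sqrt n}]=O(1)$, and hence $\EE|Z_n|^j=O(n^{j/2})$. Let $W$ be a standard normal variable independent of the source, with distribution function $\Phi$. The event
\[
\mathcal G_n:=\{|Z_n|\le\sqrt n\ln^2n,\ |W|\le\ln n\}
\]
fails with negligible probability.

The following condition keeps the source away from lattice behavior.

\begin{definition}[Diophantine type]
The source has \emph{type $\nu$} if there are closed walks $\gamma_0,\dots,\gamma_d$ of a common length $m$, starting at a common state $o$, whose costs $A_0,\dots,A_d$ satisfy
\begin{align}
\max_i\|\xi A_i\|&\ge c|\xi|^{-\nu}&&(\xi\in\mathbb R,\ |\xi|\ge1),\label{eq:D1}\\
\max_i\|h(A_i-A_0)\|&\ge c|h|^{-\nu}&&(h\in\mathbb Z\setminus\{0\}).\label{eq:D2}
\end{align}
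\end{definition}

For $0<|\xi|\le1$, applying \eqref{eq:D1} to $\lceil1/|\xi|\rceil\xi$ gives $\max_i\|\xi A_i\|\ge c|\xi|$.

By a \emph{family with $d$ parameters} we mean either all memoryless sources with $d+1$ letters of positive probability, or all Markov sources with a given strongly connected aperiodic transition graph having $|\mathcal X|+d$ edges. Each family is an open convex subset of $\mathbb R^d$, and ``almost every'' refers to Lebesgue measure.

\begin{lemma}[Generic sources]\label{lem:generic}
In a family with $d\ge1$ parameters, almost every source has type $\nu$ for every $\nu>1/d$.
\end{lemma}

\begin{proof}
In the Markov case, the edge-count vectors of the closed walks at $o$ span the cycle space, which has dimension $d+1$. Choose $d+1$ independent ones and repeat each until they have a common length. In the memoryless case take the walks $o\to x\to o$, $x\in\mathcal X$, and consider only edge weights that depend on the terminal letter. In both cases the linear map from real edge weights $a$ to the walk sums $(A_i(a))_i\in\mathbb R^{d+1}$ is onto.

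Given $a$, let $\rho$ and $v$ be the Perron root and right Perron vector of the matrix with entries $2^{-a_{xy}}$ on the edges. Then $P_{xy}:=2^{-a_{xy}}v_y/(\rho v_x)$ belongs to the family and has walk costs $A_i(a)+m\log_2\rho$. If $a$ is positive, some positive multiple of $a$ has $\rho=1$. Hence the images of the two real-analytic maps
\[
P\mapsto(A_i-A_0)_{i=1}^d,\qquad P\mapsto(A_i/A_0)_{i=1}^d
\]
have nonempty interior. By Sard's theorem their Jacobians are not identically zero, so they vanish only on null sets. Preimages of null sets under these maps are therefore null.

By the Borel--Cantelli lemma, almost every $y\in\mathbb R^d$ satisfies $\max_i\|hy_i\|\ge c|h|^{-\nu}$ for all integers $h\ne0$. The first map then gives \eqref{eq:D2}. For \eqref{eq:D1}, let $h$ be the integer nearest to $\xi A_0$. If $h=0$, then $\|\xi A_0\|\ge A_0$. Otherwise use the second map and $\|hA_i/A_0\|=O(\max_j\|\xi A_j\|)$.
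\end{proof}

The Diophantine condition will enter through two matrix bounds. For a real function $\vartheta$ on the edges, let $P_\vartheta:=(P_{xy}\ee(\vartheta_{xy}))$, and let $\vartheta_i$ be the sum of $\vartheta$ along $\gamma_i$.

\begin{lemma}[Twisted transition matrices]\label{lem:twist}
Uniformly in $\vartheta$, in any fixed matrix norm,
\[
(I-P_\vartheta)^{-1}=O\bigl((\max\nolimits_i\|\vartheta_i\|)^{-2}\bigr),\qquad
P_\vartheta^n=O\bigl(\exp(-cn\max\nolimits_i\|\vartheta_i-\vartheta_0\|^2)\bigr).
\]
\end{lemma}

\begin{proof}
For a unit vector $f\in L^2(\pi)$, put
\[
\mathcal E:=\operatorname{Re}\langle(I-P_\vartheta)f,f\rangle=\tfrac12\sum_{x,y}\pi_xP_{xy}|f_x-\ee(\vartheta_{xy})f_y|^2 .
\]
On every edge, $f_x=\ee(\vartheta_{xy})f_y+O(\sqrt{\mathcal E})$. Connectivity gives $|f_o|=1+O(\sqrt{\mathcal E})$, and going around $\gamma_i$ gives $|1-\ee(\vartheta_i)|=O(\sqrt{\mathcal E})$. The norm of $(I-P_\vartheta)f$ is at least $\mathcal E$, so the first bound follows.

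Choose $k$ so that every state reaches $o$ in exactly $k$ steps. For each $x$, the $(x,o)$ entry of $P_\vartheta^{k+m}$ contains two path terms, with moduli bounded below, whose phases differ by the factor $\ee(\vartheta_i-\vartheta_0)$. All absolute row sums of this matrix are thus at most $1-c\|\vartheta_i-\vartheta_0\|^2$, which gives the second bound.
\end{proof}

By \eqref{eq:D2} the $A_i$ are not all equal. Taking $\vartheta=ta/\sqrt n$ shows that $\limsup_n|\EE[\ee(tZ_n/\sqrt n)]|<1$ for large $t$. Hence $V>0$ and $\kappa>0$.

\section{Information cost and the shortlex code}
In Sections~3--5 the source has type $\nu<1$, and $\eta>0$ is a small constant depending on $\nu$. We smooth the cost with Gaussian noise of size $\Delta\asymp n^{-\sigma}$ and perturb it with coefficients $\varepsilon,\varepsilon_2$. We need two regimes:
\begin{itemize}
\item[(I)] $\sigma=\frac12+\eta$, $\varepsilon=O(1/n)$ and $\varepsilon_2=O(1/n^2)$;
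\item[(II)] $\sigma=1+\eta$ and $\varepsilon=\varepsilon_2=0$, allowed only when $\nu<\frac12$.
\end{itemize}
Put $T:=n^{\sigma+\eta}$. We fix $\eta\le1/10$ so small that, in each allowed regime,
\begin{equation}\label{eq:T}
T^{2\nu}\le n^{1-2\eta},\qquad T|\varepsilon|=o(T^{-\nu}).
\end{equation}

The first estimate controls the effect of rounding lengths to integers.

\begin{lemma}[Equidistribution]\label{lem:equi}
In either regime, and uniformly in $t\in\mathbb R$, the fractional part of
\[
U:=K_n+\varepsilon Z_n+\varepsilon_2Z_n^2+\Delta W+t
\]
has a density that differs from $1$ by a uniformly negligible amount.
\end{lemma}

\begin{proof}
We show that $\sum_{h\ne0}|\EE[\ee(hU)]|$ is negligible. The noise contributes a factor $e^{-2\pi^2h^2\Delta^2}$, which disposes of the terms with $|h|>T$.

Let $0<|h|\le T$ and $\xi:=h(1+\varepsilon)$. By \eqref{eq:D2} and \eqref{eq:T}, $\max_i\|\xi(A_i-A_0)\|\ge cT^{-\nu}$. Fix $j\ge0$. Since $Z_n$ is a sum of $n$ bounded one-step terms, $\EE[Z_n^{2j}\ee(\xi K_n)]$ expands into $n^{2j}$ matrix products. In each product, all but at most $2j$ of the $n-1$ factors equal $P_{\xi a}$, so there is a run of at least $c_jn$ such factors. By Lemma~\ref{lem:twist} and \eqref{eq:T}, this expectation is $O(n^{2j}\exp(-c_jn^{2\eta}))$.

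The case $j=0$ settles regime (II). In regime (I), expand $\ee(h\varepsilon_2Z_n^2)$ by Taylor's formula with $J$ terms. Each term contributes negligibly. The remainder has expectation $O((T/n)^J)$, and $J$ is arbitrary.
\end{proof}

The second estimate counts strings of all lengths below a tilted cost threshold.

\begin{lemma}[Tilted count]\label{lem:count}
In either regime, with a real $\tau\to\infty$ in place of $n$,
\[
\log_2\sum_{u\in\mathcal A}\Phi\Bigl(\frac{\tau-K(u)-\varepsilon Z(u)}{\Delta}\Bigr)
=\tau-\theta+1+\frac VH\Bigl(\varepsilon+\frac{\ln2}{2}\,\varepsilon^2\tau\Bigr)+O(\Delta^2+\tau^{-2}).
\]
\end{lemma}

\begin{proof}
Let $D(s):=\sum_u2^{-s(K(u)+\varepsilon Z(u))}$, $z:=1-s(1+\varepsilon)$ and $F(s):=(s-1)H-\Lambda(z)$. By \eqref{eq:mgf}, the series $D(s)=\sum_n2^{(1-s)H_n}\EE[2^{zZ_n}]$ continues to a fixed disc around $1$ as
\[
D(s)=\frac{2^{(1-s)b}G(z)}{2^{F(s)}-1}+\text{a bounded analytic function}.
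\]
If the disc is small, its only pole is the simple zero $\beta$ of $F$, and
\[
\beta=1+\frac{V\ln2}{2H}\varepsilon^2+O(|\varepsilon|^3),\qquad F'(\beta)=H-\varepsilon V\ln2+O(\varepsilon^2).
\]
The residue of $D$ at $\beta$ is therefore $(1+\varepsilon V\ln2/H+O(\varepsilon^2))/(H\ln2)$.

Put $\delta:=\tau^{\eta-1}$ and consider the rectangle $|\operatorname{Re}s-1|\le\delta$, $|\operatorname{Im}s|\le T$. Let $\tilde a_{xy}:=a_{xy}+\varepsilon(a_{xy}-H)$, and let $M(s)$ have entries $2^{-s\tilde a_{xy}}$ on the edges. Summing over walks expresses $D(s)$ as a linear combination of the entries of $(I-M(s))^{-1}$, with bounded analytic coefficients. In the rectangle,
\[
M(s)=P_\vartheta+O(\delta),\qquad \vartheta:=-\frac{\ln2}{2\pi}(\operatorname{Im}s)\,\tilde a .
\]
Outside the disc, \eqref{eq:D1} and \eqref{eq:T} give $\max_i\|\vartheta_i\|\ge cT^{-\nu}$. Since $\delta T^{2\nu}\to0$, Lemma~\ref{lem:twist} and a Neumann series give $(I-M(s))^{-1}=O(T^{2\nu})$ there. So $\beta$ is the only pole in the rectangle, and $D=O(\tau)$ on its boundary. On the whole line $\operatorname{Re}s=1+\delta$ we have $|D(s)|\le D(1+\delta)=O(\tau)$.

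By Laplace inversion, the sum in the statement equals
\[
\frac1{2\pi i}\int_{\operatorname{Re}s=1+\delta}D(s)\,2^{s\tau}e^{(s\Delta\ln2)^2/2}\,\frac{ds}{s}.
\]
Move the segment $|\operatorname{Im}s|\le T$ to the left side of the rectangle. That side contributes at most $2^{\tau-\tau^\eta}\tau^{O(1)}$. The horizontal sides and the two tails contribute at most $2^{\tau+\tau^\eta}e^{-c\tau^{2\eta}}\tau^{O(1)}$. The residue at $\beta$ gives the stated formula.
\end{proof}

We can now evaluate the shortlex code $C_{\mathrm{sl}}$ of \cite{DF}. The rule used to break ties plays no role.

\begin{proposition}[Gain of the shortlex code]\label{prop:sl}
If the source has type $\nu<\frac12$, then $g_n(C_{\mathrm{sl}})=O(n^{-1-\eta}\ln^2n)$.
\end{proposition}

\begin{proof}
We use regime (II). Let $N(\tau):=\#\{u:K(u)\le\tau\}$ and $\widetilde N(x):=\EE[N(x+\Delta W)]$, where $\Delta=\tau^{-\sigma}$. This is the smoothed count of Lemma~\ref{lem:count}. Monotonicity gives $N(\tau)\Phi(\ln\tau)\le\widetilde N(\tau+\Delta\ln\tau)$, so in particular $N(\tau)=O(2^\tau)$. It then gives $\widetilde N(\tau-\Delta\ln\tau)\le N(\tau)+O(2^\tau\tau^{-2})$. Hence
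\[
\log_2N(\tau)=\tau-\theta+1+O(\tau^{-1-\eta}\ln\tau).
\]
The rank $j$ of $u$ lies between $N(K(u)-)$ and $N(K(u))$, and its codeword has length $\lceil\log_2(j+2)\rceil-1$. So for large $n$, on $\mathcal G_n$, the length $|C_{\mathrm{sl}}(X_1^n)|$ lies between $\lceil U_-\rceil$ and $\lceil U_+\rceil$, where
\[
U_\pm:=K_n-\theta+n^{-\sigma}W\pm n^{-1-\eta}\ln^2n .
\]
By Lemma~\ref{lem:equi}, $\EE\lceil U_\pm\rceil=\EE[U_\pm]+\frac12$ up to a negligible error. All lengths are $O(n)$, so the complement of $\mathcal G_n$ also contributes negligibly.
\end{proof}

\section{A tilted code on admissible strings}
In this section and the next we work in regime (I). We first specify the gains to be considered.

\begin{definition}[Profiles]
A \emph{profile} is a real $C^1$ function $q$ on a half-line $[x_*,\infty)$, with $q'$ bounded and $q(x)\to0$ as $x\to\infty$. It is \emph{nonoscillatory} if $Y''+qY=0$ has a solution that is positive for all large $x$.
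\end{definition}

The classical Riccati substitution \cite[Ch.~XI]{Hartman} shows that nonoscillation leaves enough room to absorb our error terms.

\begin{lemma}[Riccati inequality with slack]\label{lem:ric}
Let $q$ be a nonoscillatory profile. On some half-line there is a $C^2$ function $R$, with $R,R',R''$ bounded, such that
\[
R'+R^2+q\le-e^{-\eta x/2}.
\]
Moreover, $q+e^{-\eta x/2}$ is nonoscillatory.
\end{lemma}

\begin{proof}
For an eventually positive solution $Y$, the function $r=Y'/Y$ satisfies $r'=-r^2-q$. Fix $\epsilon>0$. For large $x$, the inequality $|r|\ge\epsilon$ implies $r'\le-r^2/2$. A value $r\le-\epsilon$ would then lead to blow-up in finite time, and $r$ must eventually fall and stay below $\epsilon$. Thus $r\to0$, and $r',r''$ are bounded.

Put $R:=r+(4/\eta)e^{-\eta x/2}$. Then $R'+R^2+q=(-2+o(1))e^{-\eta x/2}$. The last claim follows by Sturm comparison, since $\exp\int R$ is a positive solution for the larger coefficient $-R'-R^2$.
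\end{proof}

The function $R$ tells us how strongly to favor longer strings among those of nearly equal cost.

\begin{proposition}[Construction]\label{prop:ach}
If the source has type $\nu<1$ and $q$ is a nonoscillatory profile, then some code satisfies $g_n(C)\ge4\kappa q(\ln n)/n$ for all large $n$.
\end{proposition}

\begin{proof}
Take $R$ from Lemma~\ref{lem:ric} and a large integer $\ell_0$. For $t\ge\ell_0$ put
\[
\varepsilon(t):=\frac{2R(\ln(t/H))}{t\ln2},\qquad
\delta(t):=\frac VH\Bigl(\varepsilon(t)+\frac{\ln2}2\,t\,\varepsilon(t)^2\Bigr)+t^{-1-\eta}.
\]
Then $\varepsilon^{(k)}(t)=O(t^{-1-k})$ for $k\le2$, and $\delta^{(k)}(t)=O(t^{-1-k})$ for $k\le1$. Let $(W_u)_{u\in\mathcal A}$ be independent standard normal variables. Define $L(u)$ as the least integer $\ell\ge\ell_0$ such that
\begin{equation}\label{eq:rule}
j\ge K(u)-\theta+\varepsilon(j)Z(u)+\delta(j)+j^{-\sigma}W_u
\end{equation}
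holds for all integers $j\ge\ell$. Note that $L(u)=O(|u|+|W_u|)$.

\smallskip
\noindent\emph{(i) There are enough codewords.}
The number $N_\ell:=\#\{u:L(u)\le\ell\}$ is a sum of independent indicators. Use \eqref{eq:rule} with $j=\ell$, and Lemma~\ref{lem:count} with $\tau=\ell+\theta-\delta(\ell)$. This gives
\[
\log_2\EE[N_\ell]\le\ell+1-\ell^{-1-\eta}+O(\ell^{-1-2\eta}).
\]
The variance of $N_\ell$ is at most its mean. By Chebyshev's inequality and Borel--Cantelli, almost surely $N_\ell\le2^{\ell+1}-2$ for all large $\ell$.

\smallskip
\noindent\emph{(ii) The lengths are short on average.}
Put $t:=nH$, $W:=W_{X_1^n}$ and
\[
U:=K_n-\theta+\varepsilon(t)Z_n+\varepsilon'(t)Z_n^2+\delta(t)+t^{-\sigma}W+n^{-1-\eta}\ln^4n .
\]
Let $n$ be large and suppose that $\mathcal G_n$ holds. Then $U=K_n-\theta+o(1)$, and \eqref{eq:rule} holds for all $j\ge K_n-\theta+1$. If $|j-K_n+\theta|\le1$, then $j=t+Z_n+O(1)$, and Taylor's formula gives
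\[
\varepsilon(j)Z_n+\delta(j)+j^{-\sigma}W=\varepsilon(t)Z_n+\varepsilon'(t)Z_n^2+\delta(t)+t^{-\sigma}W+O(n^{-1-\eta}\ln^3n).
\]
So \eqref{eq:rule} holds for every $j\ge U$, and $L(X_1^n)\le\lceil U\rceil$. The complement of $\mathcal G_n$ contributes negligibly. Averaging over the source and the noise, Lemma~\ref{lem:equi} yields
\[
\EE[L(X_1^n)]\le B_n+nV\varepsilon'(t)+\delta(t)+O(n^{-1-\eta}\ln^4n).
\]
By the definitions of $\varepsilon$ and $\delta$,
\[
nV\varepsilon'(t)+\delta(t)-t^{-1-\eta}=\frac VH\Bigl((t\varepsilon)'+\frac{\ln2}{2}\,t\varepsilon^2\Bigr)=\frac{4\kappa}{n}\,(R'+R^2)(\ln n).
\]
Hence $\EE[L(X_1^n)]\le B_n-4\kappa q(\ln n)/n-3\kappa n^{-1-\eta/2}$ for large $n$.

\smallskip
\noindent\emph{(iii) Removing the randomness.}
The variance of $\sum_{|u|=n}\PP(u)L(u)$ is $O(n^2\max_{|u|=n}\PP(u))$, which is exponentially small. Almost surely, this sum is therefore at most $B_n-4\kappa q(\ln n)/n$ for all large $n$. Fix a realization for which this holds and for which $N_\ell\le2^{\ell+1}-2$ for all $\ell\ge\ell_1$. Replace $L$ by $\max(L,\ell_1)$, which affects finitely many strings. List the strings by nondecreasing $L$ and assign binary words in shortlex order. There are $2^{\ell+1}-2$ nonempty words of length at most $\ell$, so $|C(u)|\le L(u)$ for every $u$.
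\end{proof}

\section{A Hardy-type lower bound}
We now show that the construction cannot be improved. Integrality of the lengths enters through the function
\[
\phi_\alpha(y):=y+\frac{2^{-\alpha y}}{1-2^{-\alpha}}\qquad(\alpha>0).
\]
It is strictly convex and $\phi_\alpha(0)=\phi_\alpha(1)$. Consequently
\begin{equation}\label{eq:phi}
\min_{\ell\in\mathbb Z}\phi_\alpha(\ell-U)=\phi_\alpha(\lceil U\rceil-U),\qquad\text{and}\qquad
\int_0^1\phi_\alpha(y)\,dy=\frac12+\frac1{\alpha\ln2}.
\end{equation}

The next lemma quantifies the competition between blocklengths for short codewords.

\begin{lemma}[Weighted gain inequality]\label{lem:key}
Let $Y:\mathbb R\to(0,\infty)$ be $C^3$. Suppose that $r:=Y'/Y$ satisfies $|r|,|r'|,|r''|\le M$ everywhere and $r\le-1$ for all large $x$. Put $w_n:=Y(\ln n)^2$ and $\mathcal R:=\sum_{n\ge1}w_nn^{-1-\eta}$. Then every code satisfies
\[
\sum_{n\ge1}w_n\,g_n(C)\le4\kappa\int_0^\infty Y'(x)^2\,dx+O(\mathcal R),
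\]
where the implied constant depends only on $M$ and the source.
\end{lemma}

\begin{proof}
Let $L_n:=|C(X_1^n)|$ and $\lambda(t):=Y(\ln(t/H))^2$, so that $w_n=\lambda(nH)$. Define
\[
Q_n:=\frac{\EE[\lambda(L_n)2^{K_n-L_n}]}{Hw_n}.
\]

\noindent\emph{(i) Injectivity.}
At most $2^\ell$ strings receive length $\ell$. Therefore
\[
H\sum_nw_nQ_n=\sum_{u\in\mathcal A}\lambda(|C(u)|)2^{-|C(u)|}\le\sum_{\ell\ge1}\lambda(\ell).
\]
We have $\lambda''=O(\lambda/t^2)$, and $\lambda(t)\asymp\lambda(t')$ when $t\asymp t'$. By the trapezoidal rule, both $\sum_\ell\lambda(\ell)$ and $H\sum_nw_n$ equal $\int_1^\infty\lambda+O(\mathcal R)$. Hence
\begin{equation}\label{eq:kraft}
\sum_nw_n(Q_n-1)\le O(\mathcal R).
\end{equation}

\noindent\emph{(ii) A single blocklength.}
We claim that, for a constant $\kappa_1$ depending only on the source,
\begin{equation}\label{eq:one}
g_n(C)\le\frac{Q_n-1}{\ln2}-\frac{(2\kappa r'+\kappa_1r)(\ln n)}{n}+O(n^{-1-\eta}).
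\end{equation}
Let $\Delta:=n^{-\sigma}$ and $\widetilde K:=K_n+\Delta W-\frac{\ln2}2\Delta^2$. The average of $2^{\widetilde K}$ over $W$ is $2^{K_n}$. For integers $\ell\ge1$ put
\[
f(\ell):=\ell-\widetilde K+\frac{\lambda(\ell)}{w_n}\,2^{1-\theta+\widetilde K-\ell}.
\]
Since $2^{1-\theta}=1/(H\ln2)$,
\begin{equation}\label{eq:lagr}
\EE[L_n]-H_n+\frac{Q_n}{\ln2}+\frac{\ln2}{2}\Delta^2=\EE[f(L_n)]\ge\EE\bigl[\min_\ell f(\ell)\bigr].
\end{equation}
We always have $f\ge-\widetilde K$. This proves \eqref{eq:one} for bounded $n$, and it shows that the complement of $\mathcal G_n$ can be neglected.

Suppose that $n$ is large and $\mathcal G_n$ holds. Then $f(\lceil\widetilde K\rceil)=O(1)$ and $f(\ell)\ge\ell-\widetilde K$. If $j:=\widetilde K-\ell>0$, then $\widetilde K/\ell\le1+j$, so $f(\ell)\ge-j+c\,2^j(1+j)^{-2M}$. The minimum is thus attained where $J:=\ell-\widetilde K$ is $O(1)$.

Let $v:=\log_2\lambda$ and $t:=nH$. With $r$ and $r'$ evaluated at $\ln n$,
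\[
\varepsilon:=v'(t)=\frac{2r}{t\ln2},\qquad \varepsilon_2:=\frac{v''(t)}2=\frac{r'-r}{t^2\ln2},
\]
and $v'''=O(n^{-3})$ on $[t/2,2t]$. For $J=O(1)$, Taylor's formula gives
\[
v(\ell)-v(t)=\varepsilon(b+Z_n+J)+\varepsilon_2Z_n^2+O(n^{-4/3}).
\]
Put $\alpha:=1-\varepsilon$, and define $\psi$ by
\[
\alpha\psi:=1-\theta+\log_2(1-2^{-\alpha})+\varepsilon(b+Z_n)+\varepsilon_2Z_n^2 .
\]
Then $f(\ell)=\psi+\phi_\alpha(\ell-U)+O(n^{-4/3})$ with $U:=\widetilde K+\psi$. Lemma~\ref{lem:equi} applies to $U$, so \eqref{eq:phi} gives
\[
\EE\bigl[\min_\ell f(\ell)\bigr]\ge\EE[\psi]+\frac12+\frac1{\alpha\ln2}-O(n^{-4/3}).
\]
The term $\varepsilon_2\EE[Z_n^2]/\alpha$ in $\EE[\psi]$ equals $2\kappa(r'-r)/n+O(n^{-2})$. The other main terms form a fixed smooth function of $\varepsilon$, whose value at $0$ is $-\theta+\frac12+\frac1{\ln2}$. Its linear term is a constant multiple of $r/n$, and its remainder is $O(n^{-2})$. Substituting in \eqref{eq:lagr} proves \eqref{eq:one}.

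\smallskip
\noindent\emph{(iii) Summation.}
If $F$ and $F'$ are bounded, comparison of the sum with the integral gives
\begin{equation}\label{eq:riem}
\sum_n\frac{w_nF(\ln n)}{n}=\int_0^\infty FY^2+O(\mathcal R).
\end{equation}
Also $\int_0^\infty rY^2=-w_1/2$, and integration by parts gives $\int_0^\infty r'Y^2=-2\int_0^\infty Y'^2+O(w_1)$. Multiply \eqref{eq:one} by $w_n$, sum over $n$, and use \eqref{eq:kraft} and $w_1\le\mathcal R$.
\end{proof}

Combining this inequality with the construction gives our main result.

\begin{theorem}[Exact criterion]\label{thm:main}
Suppose that the source has type $\nu<1$; this holds for almost every source in a family with $d\ge2$ parameters. Let $q$ be a profile. There is a code with
\[
\EE[|C(X_1^n)|]\le B_n-\frac{4\kappa\,q(\ln n)}{n}\qquad\text{for all large }n
\]
if and only if $q$ is nonoscillatory.
\end{theorem}

\begin{proof}
Genericity is Lemma~\ref{lem:generic}, and sufficiency is Proposition~\ref{prop:ach}. For necessity, suppose that such a code exists. Choose a $C^1$ function $\tilde q:\mathbb R\to[-\frac12,\frac12]$, with bounded derivative, that equals $q-e^{-\eta x/2}$ for large $x$. By Lemma~\ref{lem:ric} it is enough to show that $\tilde q$ is nonoscillatory.

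Assume the contrary. A nontrivial solution of $Y''+\tilde qY=0$ then has arbitrarily large zeros. Between consecutive zeros its logarithmic derivative goes from $+\infty$ to $-\infty$. So there are intervals $[x_0,x_1]$, with $x_0>0$ arbitrarily large, on which a solution of $r'=-r^2-\tilde q$ goes from $1$ to $-1$ within $[-1,1]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Extend $r$ to $\mathbb R$ as a solution of
\[
r'=-\chi(r)(r^2+\tilde q).
\]
Then $|r|\le2$, and $r',r''$ are bounded independently of $x_0$. We have $r\ge1$ on $(-\infty,x_0]$ and $r\le-1$ on $[x_1,\infty)$. Everywhere,
\[
r'+r^2+\tilde q=(1-\chi(r))(r^2+\tilde q)\ge0 .
\]
For $Y(x):=\exp\int_0^xr$, integration by parts therefore gives
\[
\int_0^\infty Y'^2=-r(0)-\int_0^\infty(r'+r^2)Y^2\le\int_0^\infty\tilde q\,Y^2 .
\]
By Lemma~\ref{lem:key} and \eqref{eq:riem}, $\sum_nw_n\bigl(g_n(C)-4\kappa\tilde q(\ln n)/n\bigr)\le O(\mathcal R)$. The bracket is at least $4\kappa n^{-1-\eta/2}$ for all but finitely many $n$. Hence
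\[
\sum_nw_n\bigl(n^{-1-\eta/2}-M_1n^{-1-\eta}\bigr)\le0
\]
for a constant $M_1$ independent of $x_0$. Only a fixed finite set of terms is negative, and their sum is bounded because $w_n\le n^4$. But $w_n\ge n^2$ for $n\le e^{x_0}$, so the sum of the positive terms tends to infinity with $x_0$. This is a contradiction.
\end{proof}

The sharp constant now comes from the threshold $\frac14$ in Hardy's inequality and Kneser's oscillation test.

\begin{corollary}[Sharp uniform gain]\label{cor:sharp}
Suppose that the source has type $\nu<1$, and let $c$ be a real number. Each of the gains
\[
\frac{c\,\kappa}{n\ln^2n}\qquad\text{and}\qquad\frac{\kappa}{n\ln^2n}\Bigl(1+\frac{c}{(\ln\ln n)^2}\Bigr)
\]
is achievable for all large $n$ if and only if $c\le1$. If $\nu<\frac12$, as for almost every source in a family with $d\ge3$ parameters, then
\[
\max_C\ \liminf_{n\to\infty}\ n\ln^2n\,\Bigl(\EE[|C_{\mathrm{sl}}(X_1^n)|]-\EE[|C(X_1^n)|]\Bigr)=\kappa .
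\]
\end{corollary}

\begin{proof}
The equation $Y''+cY/(4x^2)=0$ has the solutions $x^{(1\pm\sqrt{1-c})/2}$, so it is nonoscillatory exactly when $c\le1$. The substitution $Y(x)=\sqrt x\,\widetilde Y(\ln x)$ reduces the second profile to the first. The last statement follows from the first and Proposition~\ref{prop:sl}.
\end{proof}

Lemma~\ref{lem:key} assumes no regularity of the gains. It yields the following analogue of Hille's necessary condition for nonoscillation \cite{Hille}.

\begin{corollary}[Finite total gain]\label{cor:total}
If the source has type $\nu<1$ and $g_n(C)\ge0$ for all large $n$, then
\[
\sum_{n\ge N}g_n(C)\le\frac{4\kappa+o(1)}{\ln N}\qquad(N\to\infty).
\]
\end{corollary}

\begin{proof}
Let $x_N:=\ln N$. Choose a smooth $Y_0$ with $Y_0(-1)=1$ and $0\le Y_0'\le1$, such that $Y_0'=1$ on $[0,x_N]$ and $Y_0'=0$ outside $[-1,x_N+1]$. We can keep $Y_0''$ and $Y_0'''$ bounded independently of $N$. Let $F_k(x):=\cosh(x/k)^{-2k}$. As $k\to\infty$, we have $F_k\to1$ pointwise and $\int_0^\infty F_k'^2\le\sup|F_k'|\to0$.

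Lemma~\ref{lem:key} applies to $Y_0F_k$ with $M$ independent of $N$ and $k$. Moreover $\mathcal R=O(1)$, because $Y_0(x)\le2+x$ for $x\ge0$. Letting $k\to\infty$ and using Fatou's lemma, we obtain
\[
x_N^2\sum_{n\ge N}g_n(C)\le4\kappa(x_N+1)+O(1).\qedhere
\]
\end{proof}

\section{The binary memoryless source}
With only one parameter, the costs come close to a lattice on infinitely many scales. We show that this forces a loss against $B_n$.

\begin{theorem}[One parameter is not enough]\label{thm:binary}
For almost every binary memoryless source there is $c>0$ such that every code satisfies
\[
\EE[|C(X_1^n)|]\ge B_n+\frac{c\ln n}{n}\qquad\text{for infinitely many }n.
\]
\end{theorem}

\begin{proof}
Let $p_0,p_1$ be the letter probabilities, $a_i:=-\log_2p_i$ and $\rho(\omega):=\max_i\|\omega a_i\|$.

\smallskip
\noindent\emph{(i) Arithmetic.}
Schmidt \cite{Schmidt} proved that, for almost every point $(x,y)$ of a $C^3$ plane curve with nonzero curvature and every $\epsilon>0$, the inequality $\max(\|hx\|,\|hy\|)<h^{-1/2-\epsilon}$ has finitely many solutions $h\in\mathbb N$. Apply this to the curve $2^{-x}+2^{-y}=1$. Also $p_0\mapsto a_1/a_0$ is a diffeomorphism, so the last step in the proof of Lemma~\ref{lem:generic} applies to $a_0,a_1$. For almost every source we get
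\begin{equation}\label{eq:rho}
\rho(h)\ge c|h|^{-0.55}\quad(h\in\mathbb Z\setminus\{0\}),\qquad
\rho(\omega)\ge c\min(|\omega|,|\omega|^{-2})\quad(\omega\in\mathbb R).
\end{equation}
By Khintchine's theorem \cite{Khinchin}, for almost every source there are infinitely many pairs of positive integers with $0<|k_0a_1/a_0-k_1|<1/(k_0\ln k_0)$. For a large such pair put
\[
N:=(k_0a_1-k_1a_0)^{-2},\qquad \xi:=(p_0k_0+p_1k_1)/H .
\]
The numbers $\xi a_i-k_i$ are $O(N^{-1/2})$ and have mean zero under $(p_0,p_1)$. In particular $\rho(\xi)=O(N^{-1/2})$, so $\ln N=O(\ln\xi)$ by \eqref{eq:rho}. Since $\xi\asymp k_0$, it follows that
\begin{equation}\label{eq:big}
N/\xi^2\ge c\ln^2N .
\end{equation}

\noindent\emph{(ii) Fourier estimates.}
Put $\alpha:=1+1/N$, $z:=2^{-H/N}$ and $U_n:=nH+Z_n/\alpha-\theta+W/\sqrt N$. For a sequence of random variables write $\mu[F_n]:=\sum_{n\ge1}z^n\EE[F_n]$. With $\tilde a_i:=H+(a_i-H)/\alpha$ and $\varphi(\omega):=\sum_ip_i\ee(\omega\tilde a_i)$,
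\[
m(\omega):=\mu[\ee(\omega U_n)]=\ee(-\omega\theta)\,e^{-2\pi^2\omega^2/N}\frac{z\varphi(\omega)}{1-z\varphi(\omega)} .
\]
Thus $m(0)=N/(H\ln2)+O(1)$. The numbers $\xi\tilde a_i-k_i$ are again $O(N^{-1/2})$ with mean zero. Hence $\varphi(\xi)=1+O(1/N)$ and $|m(\xi)|\ge cN$. We claim that
\begin{equation}\label{eq:sums}
\sum_{h\ne0}\frac{|m(h)|}{h^2}=O(1),\qquad
\sum_{h\ne0}\frac{|m(h+\xi)|}{1+|h+\xi|}=O(N^{0.45}),\qquad \|\xi\|\ge cN^{-0.29}.
\end{equation}

The Gaussian factor disposes of $|h|>N^{0.51}$. For $0<|h|\le N^{0.51}$ we have $\rho(h+\xi)\asymp\rho(h)\ge cN^{-0.29}$, while replacing $a_i$ by $\tilde a_i$ changes the phases by $O(N^{-0.49})$. Since $\operatorname{Re}(1-z\varphi(\omega))\ge c\max_i\|\omega\tilde a_i\|^2$, both $m(h)$ and $m(h+\xi)$ are $O(\rho(h)^{-2})$.

When $h$ ranges over an interval of length $S\ge1$, the points $h(a_0,a_1)$ are $cS^{-0.55}$-separated in the two-dimensional torus. Counting them in dyadic annuli around the origin gives, for the nonzero $h$ in that interval,
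\[
\sum\rho(h)^{-2}\le\max\rho(h)^{-2}+O(S^{1.2}).
\]
Summing over dyadic ranges of $|h|$ proves the first bound in \eqref{eq:sums}. On a range $S\le|h+\xi|<2S$, the maximum is $O(\min(S^4,N^{0.58}))$ by \eqref{eq:rho}. Each of the $O(\ln N)$ dyadic ranges therefore contributes $O(N^{0.435})$ to the second sum. Finally, if $\omega=h+\xi$ has $|\omega|<1$, then $|\omega|\ge c\rho(\omega)\ge cN^{-0.29}$. Here $m(\omega)=O(1/|\omega|)$, by \eqref{eq:rho} and because $|\operatorname{Im}\varphi(\omega)|\ge c|\omega|$ near $0$. This completes the proof of \eqref{eq:sums}.

\smallskip
\noindent\emph{(iii) An oscillating weight.}
Let $0<\zeta\le\frac12$ and $f(\ell):=\operatorname{Re}(\beta\,\ee(\xi\ell))$, where $|\beta|=1$. With $L_n:=|C(X_1^n)|$, injectivity gives
\[
\sum_n\EE\bigl[2^{K_n-\alpha L_n}(1+\zeta f(L_n))\bigr]\le\sum_{\ell\ge1}2^{-\ell/N}(1+\zeta f(\ell))=\frac N{\ln2}+O(1+\zeta N^{0.29}).
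\]
Define
\[
\Psi(\ell,U):=\phi_\alpha(\ell-U)+\zeta f(\ell)\frac{2^{-\alpha(\ell-U)}}{1-2^{-\alpha}} .
\]
The average of $z^n2^{\alpha U_n}/(1-2^{-\alpha})$ over $W$ is $2^{K_n}$ times a constant $(1+O(1/N))/(H\ln2)$. Also $\EE[L_n-U_n]=\frac12-g_n(C)$. Therefore
\begin{equation}\label{eq:abel}
\sum_nz^ng_n(C)\le m(0)\Bigl(\frac12+\frac1{\ln2}\Bigr)-\mu[\Psi(L_n,U_n)]+O(1+\zeta N^{0.29}).
\end{equation}

The minimum of $\Psi(\cdot,U)$ over $\mathbb Z$ is attained at bounded distance from $U$, where the second term of $\Psi$ is $O(\zeta)$. Put $y:=\lceil U\rceil-U$. By convexity, every integer $\ell\ne\lceil U\rceil$ has $\phi_\alpha(\ell-U)\ge\phi_\alpha(y)+c\|U\|$. So for an absolute constant $M$ and every integer $\ell$,
\[
\Psi(\ell,U)\ge\phi_\alpha(y)-(M\zeta-c\|U\|)_++\frac{\zeta}{1-2^{-\alpha}}\operatorname{Re}\bigl(\beta\,\ee(\xi U)\,\ee(\xi y)2^{-\alpha y}\bigr).
\]
The first two terms are continuous, piecewise smooth periodic functions of $U$, with Fourier coefficients $O(h^{-2})$. By \eqref{eq:phi} and \eqref{eq:sums}, they contribute $m(0)(\frac12+\frac1{\ln2})+O(1+N\zeta^2)$ under $\mu$.

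The periodic function $U\mapsto\ee(\xi y)2^{-\alpha y}$ has Fourier coefficients
\[
\widehat c_h=\frac{1-2^{-\alpha}\ee(\xi)}{\alpha\ln2-2\pi i(h+\xi)},\qquad|\widehat c_h|\asymp\frac1{1+|h+\xi|}.
\]
The Gaussian noise makes Parseval's identity applicable, so $\mu$ applied to $\ee(\xi U)\ee(\xi y)2^{-\alpha y}$ equals $\sum_h\widehat c_h\,m(h+\xi)$. The term $h=0$ has modulus at least $cN/\xi$, and it dominates the rest by \eqref{eq:big} and \eqref{eq:sums}. Choose $\beta$ so that $\beta\sum_h\widehat c_h\,m(h+\xi)$ is positive. Then \eqref{eq:abel} becomes
\[
\sum_nz^ng_n(C)\le-c\,\zeta N/\xi+O(1+N\zeta^2).
\]
Take $\zeta$ to be a small constant multiple of $1/\xi$. By \eqref{eq:big}, $\sum_nz^ng_n(C)\le-c\ln^2N$ along a sequence $N\to\infty$, with $c$ independent of the code. Since $\sum_nz^n(\ln n)/n=O(\ln^2N)$, the theorem follows.
\end{proof}

\end{document}
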